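# On the converse of the time-change theorem for Marked Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawkes models are commonly validated by transforming the event times with the fitted compensator and checking that the result is a Poisson process. This check discards the marks and the other components. We ask whether a wrong Hawkes model can pass it exactly, and we show that it can. In the stationary univariate linear family with exponential kernel and a given mark function, a wrong parameter with exactly Poisson residuals exists if and only if the mark weights are exponentially distributed, up to an atom at zero. We also construct a stationary self-inhibiting process whose event times are exactly Poisson, and a fully connected network whose components all pass the check for a model in which they do not interact. In the other direction, for linear processes started without past events and with a positive baseline, Poisson residuals force the model to be correct. This holds in any dimension, for arbitrary kernels, and with first moments only.

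## 1 Introduction

**State of the art.** The compensator of a point process maps its events to a unit-rate Poisson process (Meyer, 1971; Papangelou, 1972). Following Ogata (1988) and Brown et al. (2002), a model is therefore assessed through its transformed times, called residuals. Recent theory mainly concerns the effect of parameter estimation on such tests (Reynaud-Bouret et al., 2014; Kling and Vetter, 2024; Baars et al., 2025).

Bonnet, Dion-Blanc and Sadeler Perrin (2024) use residuals to choose between marked, unmarked and inhibited exponential Hawkes models. Their Theorem 3.3 states the time change as an equivalence, one component at a time, and their goodness-of-fit test uses the residuals without the marks. The proof given there concerns the direct implication. The classical converse (Daley and Vere-Jones, 2003, Section 7.4) inverts the time change, which is impossible once the compensator depends on marks or components that have been discarded.

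For general point processes the converse then fails. The departures of a stationary M/M/1 queue have a random intensity, yet they form a Poisson process (Burke, 1956). Gerhard et al. (2011) showed on examples that neural population models can pass univariate tests and fail multivariate ones. Hawkes processes can be matched at second order by other mechanisms (Kresin et al., 2026; Jung and Lee, 2026). The closest exact result is that of Petrillo (2026), who represents the exponential Hawkes process as a Cox process directed by a continuous-state branching process with immigration. We know of no result on whether one Hawkes model can have exactly Poisson residuals when the data come from another.

**Our contribution.** We study this question in two settings: a single long observation, and repeated observations started at rest.

In the first setting, some linear processes have an explicit *twin*, with a smaller baseline and a larger branching ratio, whose residuals are exactly Poisson. We characterize the mark laws for which this happens. It follows that the converse holds for the usual mark functions when the marks are continuous and the baseline is positive. With inhibition, the process itself can be Poisson.

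In the second setting, we prove the converse for all subcritical linear marked processes with a positive baseline, including the temporal ETAS model. A counterexample shows that the condition on the baseline cannot be removed.

**Organization of the article.** Section 2 defines the models and their residuals. Sections 3 and 4 treat the two settings, and Section 5 discusses the consequences for testing. The proofs are in the Appendix.

## 2 Marked Hawkes processes and their residuals

**Notation.** A process $N=(N^i)_i$ with finitely many components is described by its events $(T_k,j_k,\kappa_k)$: time, component and mark. The times of component $i$ are $T^i_k$. Each mark has law $F$ and is independent of the earlier events and of its own time and component.

**Definition 2.1.** A marked Hawkes process has intensities
$$\lambda^i(t)=\Big(m_i+\sum_{T_k<t}h_{ij_k}(t-T_k,\kappa_k)\Big)^+,$$
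where $m_i\ge0$ and $K_{ij}:=\mathbb E\int_0^\infty|h_{ij}(t,\kappa)|\,dt<\infty$. It is *linear* if all $h_{ij}\ge0$, and *subcritical* if $K$ has spectral radius less than one. It is a *marked exponential Hawkes process* (marked EHP) if
$$h_{ij}(t,\kappa)=a_{ij}e^{-b_{ij}t}\phi_{ij}(\kappa),\qquad b_{ij}>0,\quad \phi_{ij}\ge0,\quad \mathbb E\phi_{ij}(\kappa)=1.$$

Unlike Bonnet et al. (2024), we allow the mark functions to vanish.

**Cluster representation.** A linear process can be built as follows (Hawkes and Oakes, 1974). Immigrants of component $j$ arrive at rate $m_j$. An event $(T,j,\kappa)$ has children in component $l$ according to a Poisson process of intensity $h_{lj}(\cdot-T,\kappa)$. In the subcritical case the clusters have finite mean size, and the stationary version is ergodic with mean rates $(I-K)^{-1}m$.

**Residuals.** Starred quantities refer to the process that generates the data. Unstarred quantities refer to a fixed *candidate* model, evaluated on the same data. Put
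$$\Lambda^i(t)=\int_0^t\lambda^i(s)\,ds,\qquad \Delta_k=\Lambda^i(T_k^i)-\Lambda^i(T^i_{k-1}),\qquad T_0^i=0 .$$

**Definition 2.2.** The candidate has *Poisson residuals* on component $i$ if $(\Delta_k)_{k\ge1}$ is i.i.d. with law $\mathrm{Exp}(1)$. It is *correct* on component $i$ if $\Lambda^i=\Lambda^{i*}$ almost surely, and *wrong* otherwise.

In the *finite past* regime there is no event before time $0$. In the *stationary* regime, Definition 2.2 is read under the Palm law, which has an event at $0$. By ergodicity, this is the law that the successive gaps of one long trajectory reveal.

## 3 Residuals of a single long observation

In this section the process is stationary and has one component. Both counterexamples rest on the next lemma, which adapts quasi-reversibility (Kelly, 1979) to the clock of the candidate.

**Lemma 3.1.** Let $\lambda^*\ge0$ and $\lambda>0$ be continuous functions on $(0,\infty)$, with $\lambda$ nondecreasing. Let $Z$ satisfy $Z'=-bZ$ between events. Events occur at rate $\lambda^*(Z)$, and each adds to $Z$ an independent variable with law $\alpha$ on $[0,\infty)$. Suppose that a positive $C^1$ function $q$ satisfies $\int\lambda q=1$ and
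$$b\,(zq)'=(\lambda^*-\lambda)\,q,\qquad (\lambda^*q)*\alpha=\lambda q. \tag{1}$$
If $Z(0)$ has density $\lambda q$, then so does every $Z(T_n+)$, and the variables $\int_{T_{n-1}}^{T_n}\lambda(Z(t))\,dt$ are i.i.d. $\mathrm{Exp}(1)$.

### 3.1 Linear process: the twin model

Let the data come from a linear marked EHP with $m^*>0$ and $\rho^*:=a^*/b^*\in[0,1)$. The candidate is a linear marked EHP, with $\rho:=a/b$. For $p\in[0,1]$, let
$$\mathcal Z_p=p\,\delta_0+(1-p)\,\mathrm{Exp}(1).$$

**Theorem 3.2.** Suppose that $(1-p)\phi^*(\kappa)\sim\mathcal Z_p$ for some $p\in[0,1)$. Then the wrong candidate
$$\phi=\phi^*,\qquad b=b^*,\qquad m=p\,m^*,\qquad 1-\rho=p\,(1-\rho^*)$$
has Poisson residuals.

For instance, take a Poisson process of rate $m^*$ with independent $\mathrm{Exp}(1)$ marks. For every $b>0$ and every threshold $u\ge0$, the self-exciting model
$$\lambda(t)=(1-e^{-u})\,m^*+b\sum_{T_k<t}(\kappa_k-u)^+e^{-b(t-T_k)}$$
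has exactly Poisson residuals. Its branching ratio $e^{-u}$ can take any value in $(0,1]$, while the true one is $0$. For $u=0$ this amounts to the beta–gamma independence property (Lukacs, 1955).

The next theorem shows that $\mathcal Z_p$ is the only source of such examples. It needs a mild condition on the jumps $J=a\phi(\kappa)$ and $J^*=a^*\phi^*(\kappa)$.

**Assumption 3.3.** At least one of the following holds:

1. $J=J^*$ almost surely;
2. $|J-J^*|\ge c\,(J+J^*)-C$ almost surely, for some $c,C>0$;
3. $J+J^*$ has a finite exponential moment.

Condition 1 or 2 holds, whatever $F$, when $\phi=\phi^*$. The same is true when both mark functions are of the form $Ce^{\gamma\kappa}$, or both of the form $C\kappa^\gamma$, with possibly different constants and exponents.

**Theorem 3.4.** Under Assumption 3.3, if a wrong candidate has Poisson residuals, then $p:=m/m^*<1$ and
$$\rho\,\phi(\kappa)-p\,\rho^*\phi^*(\kappa)\sim\mathcal Z_p. \tag{2}$$

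**Corollary 3.5.**

1. Among the candidates with $\phi=\phi^*$, a wrong one has Poisson residuals if and only if $(1-p)\phi^*(\kappa)\sim\mathcal Z_p$ for some $p\in[0,1)$.
2. Suppose that $F$ has no atom, and that $\phi,\phi^*$ are both of the form $Ce^{\gamma\kappa}$ or both of the form $C\kappa^\gamma$. Then every candidate with $m>0$ and Poisson residuals is correct.

*Proof.* In the first case the variable in (2) is $(\rho-p\rho^*)\phi^*(\kappa)$, and taking means gives $\rho-p\rho^*=1-p$. Theorem 3.2 gives the other implication. In the second case this variable vanishes with probability $0$ or $1$, whereas (2) requires probability $p\in(0,1)$. ∎

### 3.2 Non-linear process: invisible inhibition

**Theorem 3.6.** Let $b>0$ and $0<r<m\le r+b$. There is a law on $[0,\infty)$, with mass $r/m$ at zero, such that for i.i.d. marks $\kappa_k$ of this law the process with intensity
$$\lambda^*(t)=\Big(m-\sum_{T_k<t}\kappa_k\,e^{-b(t-T_k)}\Big)^+$$
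has a stationary version whose event times form a Poisson process of rate $r$. If $2r\ge m+b$, then $\mathbb E\kappa<b$, so the process is a subcritical marked EHP.

With $(m,b,r)=(3,1,2)$, inhibition suppresses a third of the baseline activity and leaves no trace in the event times. Giving each event an independent uniform label in $\{1,\dots,d\}$ produces a fully connected inhibitory EHP whose components are *independent* Poisson processes. Thus even a joint test of all the event times cannot detect the interactions.

## 4 Residuals of repeated observations

We now consider the finite past regime, in any dimension.

### 4.1 Positive baseline

**Theorem 4.1.** Let the data come from a subcritical linear marked Hawkes process with $m_i^*>0$. A linear candidate that has Poisson residuals on component $i$ is correct on component $i$.

The kernels need not be exponential or continuous, and the candidate need not be subcritical. The residuals of one component therefore validate its dependence on all the marks and on all the components that fire.

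### 4.2 Zero baseline

Consider components $1,\dots,d$ driven by a common Poisson input $N^0$. Take the unmarked candidate in which they do not interact:
$$\lambda^0=m_0,\qquad \lambda^i(t)=\int_{(0,t)}e^{-(t-s)}\big(c\,N^0(ds)+a\,N^i(ds)\big),\quad 1\le i\le d. \tag{3}$$

**Theorem 4.2.** Let $d\ge2$, $m_0,c>0$ and $0<a<1$. Let $w_0>1$ solve $w_0-1=(d-1)e^{-aw_0}$, and put $b^*=1+a(w_0-1)$. There is a linear marked EHP with strictly positive mark functions, $\lambda^{0*}=m_0$, common decay rate $b^*$, and
$$m_i^*=0,\qquad a^*_{i0}=c,\qquad a^*_{ij}=aw_0/d\qquad(1\le i,j\le d),$$
such that, for each $i$, the event times of $(N^0,N^i)$ have the same law as under (3). In particular, (3) has Poisson residuals on every component.

The true spectral radius is $aw_0/b^*=1-(1-a)/b^*<1$. It tends to $1$ as $d\to\infty$, however small $a$ is. A nearly critical, fully connected network can thus pass for a set of weakly self-exciting, non-interacting units.

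## 5 Discussion

The following table collects the results.

| Regime | Model | Do Poisson residuals imply a correct model? |
|---|---|---|
| Stationary | Univariate linear EHP, given $\phi$ | Yes, except exactly for rescaled $\mathcal Z_p$ weights |
| Stationary | EHP with inhibition | No |
| Finite past | Linear, any kernels, $m_i^*>0$ | Yes |
| Finite past | Linear EHP, $m_i^*=0$ | No |

In each counterexample, a test based on the residuals of one component rejects exactly as often as under the null hypothesis. These models can only be rejected with information that the test discards. This supports testing the residuals jointly with the marks, and jointly across components.

Some cases remain open. Theorem 3.4 covers only one component and exponential kernels. When $\phi=\phi^*$ it determines $m$ and $\rho$, but we do not prove that $b=b^*$ is necessary when $\rho^*>0$. We also do not know whether Theorem 4.1 extends to inhibition.

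## Appendix A. Proof of Lemma 3.1

Put $z_0=Z(0)$ and $z=z_0e^{-bT_1}$. Let $\Delta$ and $\Delta^*$ be the integrals of $\lambda(Z)$ and $\lambda^*(Z)$ over $(0,T_1)$. The pair $(z_0,T_1)$ has density $\lambda(z_0)q(z_0)\lambda^*(z)e^{-\Delta^*}$.

Change variables first to $(z,T_1)$, with Jacobian $z_0/z$, and then to $(z,\Delta)$. For fixed $z$, the function $T_1\mapsto\Delta=\int_0^{T_1}\lambda(ze^{bt})\,dt$ increases from $0$ to $\infty$ with derivative $\lambda(z_0)$.

The first equation in (1) says that $\frac{d}{dt}\log(Zq(Z))=\lambda(Z)-\lambda^*(Z)$ between events. Hence $zq(z)=z_0q(z_0)e^{\Delta-\Delta^*}$, and $(z,\Delta)$ has density
$$\frac{z_0q(z_0)}{z}\,\lambda^*(z)\,e^{-\Delta^*}=\lambda^*(z)q(z)\,e^{-\Delta}.$$
This has total mass one, so $T_1<\infty$ almost surely. By the second equation in (1), $Z(T_1+)$ has density $\lambda q$, and it is independent of $\Delta\sim\mathrm{Exp}(1)$. The Markov property and induction finish the proof. ∎

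## Appendix B. Proof of Theorem 3.2

Here and in Appendix C, $\mathbb P$ is the Palm law. Write $\xi_k=\rho\phi(\kappa_k)$, $\xi_k^*=\rho^*\phi^*(\kappa_k)$ and
$$x_n=\sum_{k\le n}\xi^*_ke^{-b^*(T_n-T_k)},\qquad y_n=\sum_{k\le n}\xi_ke^{-b(T_n-T_k)},\qquad U_n=(x_n,y_n).$$
With $G_n=T_n-T_{n-1}$, the true and candidate residual gaps are
$$\Delta_n^*=m^*G_n+x_{n-1}(1-e^{-b^*G_n}),\qquad \Delta_n=mG_n+y_{n-1}(1-e^{-bG_n}). \tag{4}$$
Thus $(U_n)$ is a Markov chain driven by the i.i.d. pairs $(\Delta_n^*,\kappa_n)$, whose law is $\mathrm{Exp}(1)\otimes F$.

**Lemma B.1.** From any initial state, the Cesàro means of the laws of $U_n$ converge weakly to the Palm law of $U_0$. This law is therefore the only invariant law.

*Proof.* Give the process and its stationary version the same clusters for the immigrants arriving after time $0$. Each process has only finitely many other events after $0$. Their marked events therefore coincide after a finite time, and the difference of their states tends to zero. By ergodicity, the averages over events of a bounded uniformly continuous function of the state converge almost surely to its Palm mean. Now take expectations. ∎

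For the twin, put $c=\rho^*/\rho<1$. Then $x_n=cy_n$. We apply Lemma 3.1 with $\lambda(z)=m+bz$, $\lambda^*(z)=m^*+cbz$ and jumps $\rho\phi(\kappa)$. Take
$$q(z)\propto z^{k-1}e^{-(1-c)z},\qquad k=(m^*-m)/b .$$
The first equation in (1) is immediate. The ratio of the Laplace transforms of $\lambda q$ and $\lambda^*q$ at $u\ge0$ is
$$\frac{m(1-c+u)+bk}{m^*(1-c+u)+cbk}=\frac{1-pc+pu}{1-pc+u}.$$
Since $1-pc=(1-p)/\rho$, this ratio equals $\mathbb Ee^{-u\rho\phi(\kappa)}$, which gives the second equation. The invariant law supplied by Lemma 3.1 is the Palm law by Lemma B.1, so the residuals are Poisson. ∎

## Appendix C. Proof of Theorem 3.4

Let $r=m^*/(1-\rho^*)$. Palm inversion gives $1=\mathbb E\Delta_1=(m+\rho r)/r$. In particular $(m,a)\ne(0,0)$, so $\lambda>0$. Moreover, $J=J^*$ together with $b=b^*$ would give $m=m^*$, which is excluded because the candidate is wrong.

**Step 1: $S=J+J^*$ has an exponential moment.** Only conditions 1 and 2 of Assumption 3.3 need an argument. Fix $t>0$ and condition on the mark of the event at $0$. This event has a Poisson number of children, with mean $J^*/b^*$, and their clusters are i.i.d. The mean rate of its descendants at time $s$ is $J^*e^{-(b^*-a^*)s}$. The other events do not depend on its mark.

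By the law of large numbers, as $S\to\infty$, we have $\Lambda(t)\le CS$ with probability tending to one, and
$$N((0,t])-\Lambda(t)=J^*A(t)-JB(t)+o_{\mathbb P}(S).$$
Here $A(0)=B(0)=0$, $B'(t)=e^{-bt}$ and
$$A'(t)=e^{-(b^*-a^*)t}-\int_0^tae^{-b(t-s)}e^{-(b^*-a^*)s}\,ds .$$
Thus
$$A(t)=t-(b^*-a^*+a)t^2/2+O(t^3),\qquad B(t)=t-bt^2/2+O(t^3).$$
For a small enough fixed $t$, it follows that $|J^*A(t)-JB(t)|\ge c'S-C'$ with $c'>0$. Under condition 2 this comes from the linear terms. Under condition 1 it comes from the quadratic terms, since then $a=a^*$ and $b\ne b^*$.

Let $\bar N$ be the Poisson process of residuals, so that $N((0,t])=\bar N(\Lambda(t))$. For some $\varepsilon>0$ and all large $z$,
$$\tfrac12\,\mathbb P(S\ge z)\le\mathbb P\big(\exists s\ge0:\ |\bar N(s)-s|\ge\varepsilon(s+z)\big)\le2e^{-c''z}.$$
The last bound is the maximal inequality for the exponential martingales of $\bar N$.

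**Step 2: stability under small tilts.** Put
$$W_n=y_n-px_n,\qquad \eta_n=\xi_n-p\xi_n^*,\qquad Y_n=p\Delta_n^*+\eta_n .$$
The $Y_n$ are i.i.d., and (4) gives
$$\Delta_n=Y_n+W_{n-1}-W_n. \tag{5}$$
For small $|\theta|$, let $M(\theta)=\mathbb Ee^{\theta Y_1}$. Let $\mathbb P^\theta_u$ be the law of the chain started at $u$ when each driving pair is tilted by $e^{\theta Y_n}/M(\theta)$. This tilt multiplies the true intensity by $1-p\theta$ and changes the mark law. For small $|\theta|$ the tilted process is again a subcritical marked EHP, so Lemma B.1 applies to it.

Choose $\delta>0$ with $\rho^*+\delta\rho<1$. Put $V=x+\delta y$, $R=b^*x+\delta by$ and $\bar b=\max(b,b^*)$. From the state $(x,y)$, the next gap satisfies $G\ge\Delta^*/(m^*+R)$. Since $1-e^{-v}\ge v/(1+v)$, during this gap $V$ decreases by at least
$$\frac{RG}{1+\bar bG}\ge\frac{R\Delta^*}{m^*+R+\bar b\Delta^*}.$$
The right side increases to $\Delta^*$ as $R\to\infty$. So for $R\ge R_0$, with $R_0$ large, the increment of $V$ is at most
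$$\zeta=\xi^*+\delta\xi-\frac{R_0\Delta^*}{m^*+R_0+\bar b\Delta^*},\qquad\text{where }\mathbb E\zeta<0 .$$
By Step 1, $\mathbb Ee^{\varepsilon\zeta}<1$ for small $\varepsilon>0$, and this persists uniformly under small tilts. As $V$ is bounded on $\{R<R_0\}$, iteration gives
$$\sup_n\mathbb E_u^\theta\,e^{\varepsilon V(U_n)}\le e^{\varepsilon V(u)}+C \tag{6}$$
for small $|\theta|$. Taking $\theta=0$ and using Lemma B.1, we also get $\mathbb Ee^{\varepsilon V(U_0)}<\infty$.

**Step 3: the law of $\eta$.** Let $f_n(u)=\mathbb E_u^\theta e^{-\theta W_n}$, and let $g$ be bounded. Computing $\mathbb E[g(\Delta_1)e^{\theta(\Delta_2+\dots+\Delta_{n+1})}]$ from the Poisson property and from (5) gives
$$(1-\theta)^{-n}\,\mathbb Eg(\Delta_1)=M(\theta)^n\,\mathbb E\big[g(\Delta_1)\,e^{\theta W_1}f_n(U_1)\big]. \tag{7}$$
Take $|\theta|$ so small that $|\theta(y-px)|\le\varepsilon V/2$ for all states. By (6) and Jensen's inequality, both $f_n$ and $1/f_n$ are at most $Ce^{\varepsilon V/2}$. For $g=1$, the last expectation in (7) is therefore bounded away from $0$ and $\infty$, uniformly in $n$. Hence $M(\theta)=1/(1-\theta)$ near zero, and $Y_1\sim\mathrm{Exp}(1)$.

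It follows that $\mathbb Ee^{it\eta_1}=(1-ipt)/(1-it)$. The modulus cannot exceed one, so $p\le1$ and $\eta_1\sim\mathcal Z_p$.

**Step 4: exclusion of $p=1$.** By Lemma B.1 and (6), the Cesàro means of $f_n(u)$ converge to a limit that does not depend on $u$. Dominated convergence in (7) then gives
$$\mathbb E[g(\Delta_1)e^{\theta W_1}]=\mathbb Eg(\Delta_1)\,\mathbb Ee^{\theta W_1}$$
for small $|\theta|$. Thus $W_1$ and $\Delta_1$ are independent.

Suppose that $p=1$, so that $\xi=\xi^*$. As the candidate is wrong, $b\ne b^*$ and $\xi$ is not identically zero. Consequently
$$W_1=\sum_{k\le0}\xi_k\big(e^{-b(T_1-T_k)}-e^{-b^*(T_1-T_k)}\big)\ne0\quad\text{almost surely}.$$
Given $U_0$, the event $\{\Delta_1>s\}$ has the form $\{G_1>t_s\}$, where $t_s\to\infty$ with $s$. On this event $|W_1|\le(x_0+y_0)e^{-\min(b,b^*)t_s}$. By (4), $e^s\,\mathbb P(\Delta_1>s\mid U_0)\to e^{W_0}$. Independence and Fatou's lemma give, for every $\gamma>0$,
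$$\mathbb P(|W_1|\le\gamma)=\lim_{s\to\infty}e^s\,\mathbb P(|W_1|\le\gamma,\ \Delta_1>s)\ge\mathbb Ee^{W_0}.$$
So $\mathbb P(W_1=0)>0$, a contradiction. ∎

## Appendix D. Proof of Theorem 3.6

Put $\Phi(z)=(m-z)^+$. Let $\pi$ be the continuous probability density that is proportional to $z^{(m-r)/b-1}e^{-z/b}$ on $(0,m]$ and to $z^{-1-r/b}$ on $[m,\infty)$. Then
$$b\,(z\pi)'=(\Phi-r)\,\pi, \tag{8}$$
and integration gives $\int\Phi\pi=r$. Moreover $-(\log\pi)'(z)=(r+b-\Phi(z))/(bz)$. The numerator is concave and nonnegative, so the ratio is nonincreasing. Thus $\pi$ is nonincreasing and log-convex.

**The mark law.** We seek a probability $\alpha$ with $(\Phi\pi)*\alpha=r\pi$, using an induction that goes back to Kaluza (1928). Fix $\varepsilon>0$, and put $\pi_n=\varepsilon\pi((n+1)\varepsilon)$ and $\Phi_n=\Phi(n\varepsilon)$. Define $\alpha_n$ recursively by
$$\sum_{j=0}^n\alpha_j\,\Phi_{n-j}\,\frac{\pi_{n-j}}{\pi_n}=r,\qquad n\ge0 .$$
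By log-convexity and the monotonicity of $\Phi$, the coefficient of each $\alpha_j$ is nonincreasing in $n$. If $\alpha_0,\dots,\alpha_n\ge0$, their contribution to equation $n+1$ is therefore at most $r$, and $\alpha_{n+1}\ge0$.

As $\varepsilon\to0$, the Laplace transforms of the positive measures $\sum_n\alpha_n\delta_{n\varepsilon}$ converge to
$$\frac{r\int e^{-uz}\pi(z)\,dz}{\int e^{-uz}\Phi(z)\pi(z)\,dz}.$$
This function tends to $1$ as $u\to0$, so it is the transform of a probability $\alpha$. Letting $u\to\infty$ gives $\alpha(\{0\})=r/m$.

**The process.** Lemma 3.1 applies with $\lambda^*=\Phi$, $\lambda\equiv r$ and $q=\pi/r$. It gives a stationary chain $Z_n=Z(T_n+)$ whose time gaps are i.i.d. exponential with rate $r$. Extend the chain to $n\in\mathbb Z$. Since $Z_{-n}e^{bT_{-n}}\to0$ in probability, $Z_0=\sum_{k\le0}\kappa_ke^{bT_k}$. We have obtained the Palm version of a stationary process with the stated intensity and Poisson event times.

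**Subcriticality.** If $2r\ge m+b$, then $r>b$ and $\pi$ has a finite mean. The convolution identity and (8) give
$$\mathbb E\kappa=\frac1r\int z\,(r-\Phi)\,\pi=\frac br\int z\pi .$$
We have $\int\min(z,m)\,\pi=m-r$. The Pareto tail gives
$$\int(z-m)^+\pi=\frac{b}{r-b}\,m\int_m^\infty\pi<\frac{b(m-r)}{r-b}.$$
Hence $\mathbb E\kappa/b<(m-r)/(r-b)\le1$. ∎

## Appendix E. Proof of Theorem 4.1

Take $i=1$. Write $m,h_j,\Lambda,\Lambda^*$ for $m_1,h_{1j},\Lambda^1,\Lambda^{1*}$, and let $\bar N$ be the Poisson process of residuals.

Give an event of component $j$ with mark $\kappa$ the weight $\mathbf 1_{j=1}-\int_0^\infty h_j(u,\kappa)\,du$. Let $X_j$ be the total weight of a cluster whose root is in component $j$. It is integrable. Define
$$w_j(t,\kappa)=\int_t^\infty\Big(\sum_l\mathbb E[X_l]\,h^*_{lj}(u,\kappa)-h_j(u,\kappa)\Big)du,\qquad W(t)=\sum_{T_k\le t}w_{j_k}(t-T_k,\kappa_k).$$
Given the mark $\kappa$ of the root, $X_j$ has mean $\mathbf 1_{j=1}+w_j(0,\kappa)$. The variable $\bar w(\kappa)=\sup_{j,t}|w_j(t,\kappa)|$ is integrable.

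**Step 1: $m=m_1^*$.** If $m=0$, then $\Delta_1=0$ whenever the first event belongs to component $1$, which has positive probability. So $m>0$, and $t_s:=\Lambda^{-1}(s)$ is a stopping time bounded by $s/m$.

Let $n_\varepsilon$ be the total number of events in $[0,\varepsilon]$, and put $\mu=\sum_jm_j^*$. The mean number of children born within time $\varepsilon$ of their parent tends to zero. Therefore $\mathbb En_\varepsilon$ and $\mathbb P(n_\varepsilon\ge1)$ both equal $\mu\varepsilon+o(\varepsilon)$, and
$$\mathbb E[n_\varepsilon;\,n_\varepsilon\ge2]=o(\varepsilon). \tag{9}$$
It follows that $\mathbb P(\Delta_1\le m\varepsilon)=m_1^*\varepsilon+o(\varepsilon)$. Since $\Delta_1\sim\mathrm{Exp}(1)$, we get $m=m_1^*$.

**Step 2: a balance identity.** Let $(S,B)$ be either $(T_1^1,\{\Delta_1\le s\})$ or $(t_s,\{\bar N(s)=n\})$. We claim that
$$\mathbb E[W(S);B]=0. \tag{10}$$
After $S$, the process is the superposition of two parts. The clusters of new immigrants form a fresh copy $N'$ of the process, with candidate compensator $\Lambda'$. The other part consists of the descendants of the events up to $S$. Let $C(t)$ count the events of this second part in component $1$ during $(S,S+t]$, and write
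$$\Lambda(S+t)-\Lambda(S)=\Lambda'(t)+L(t).$$
Then $L$ is nondecreasing, and $(B,C,L)$ is independent of $N'$. The variables $C(\infty)$ and $L(\infty)$ are integrable on $B$, because $S$ is bounded there. Their difference has conditional mean $W(S)$ given the history up to $S$.

The residuals of $N'$ are Poisson. Given $B$, so are the residuals of $N$ after $S$. For $\theta>0$ we therefore have
$$\mathbb E\Big[\int e^{-\theta(\Lambda'+L)}\,(dN'^1+dC)\,\Big|\,B\Big]=\frac1\theta=\mathbb E\int e^{-\theta\Lambda'}\,dN'^1 .$$
Thus $\nu_\theta(dt)=\theta\,\mathbb E[e^{-\theta\Lambda'(t)}N'^1(dt)]$ is a probability, and by independence
$$\mathbb E\Big[\int e^{-\theta(\Lambda'+L)}\,dC\,\Big|\,B\Big]=\int\mathbb E\Big[\frac{1-e^{-\theta L(t)}}{\theta}\,\Big|\,B\Big]\,\nu_\theta(dt).$$
As $\theta\downarrow0$, the left side increases to $\mathbb E[C(\infty)\mid B]$. The right side is at most $\mathbb E[L(\infty)\mid B]$. Its lower limit is at least $\mathbb E[L(t)\mid B]$ for every $t$, because $\nu_\theta([0,t])\to0$. The two means are equal, which proves (10).

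**Step 3: $\mathbb Ew_1(0,\kappa)=0$.** Apply (10) with $S=T_1^1$ and $s=m\varepsilon$. The case where $S$ is the first event contributes $(m\varepsilon+o(\varepsilon))\,\mathbb Ew_1(0,\kappa)$. On the rest of $B$ we have $n_\varepsilon\ge2$. For every $A>0$, its contribution is at most
$$A\,\mathbb E[n_\varepsilon;\,n_\varepsilon\ge2]+\mathbb E[n_\varepsilon]\,\mathbb E[\bar w;\,\bar w>A]$$
in absolute value. Divide by $\varepsilon$, let $\varepsilon\to0$ using (9), and then let $A\to\infty$.

**Step 4: a variance inequality.** Let $r=(I-K^*)^{-1}m^*$. Since $\bar N(\Lambda(t))/t=N^1(t)/t\to r_1>0$, we have $\Lambda(t)/t\to r_1$. Anscombe's theorem gives
$$\frac{N^1(t)-\Lambda(t)}{\sqrt t}\Longrightarrow\mathcal N(0,r_1).$$
On the other hand, $N^1(t)-\Lambda(t)+mt$ is a Poisson sum over immigrants. A cluster of age $u$ contributes a variable $X_j(u)$, which tends to $X_j$ as $u\to\infty$. Taking the logarithm of the modulus of the characteristic function at $1$, we obtain
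$$\sum_jm_j^*\int_0^1t\,\mathbb E\Big[1-\cos\frac{X_j(ut)}{\sqrt t}\Big]du\longrightarrow\frac{r_1}2 .$$
By Fatou's lemma, $\sum_jm_j^*\,\mathbb EX_j^2\le r_1$.

Given the mark of the root, $X_j$ is a constant plus a compound Poisson variable. Hence, with values in $[0,\infty]$,
$$\mathbb EX_j^2=\mathbb E\big(\mathbf 1_{j=1}+w_j(0,\kappa)\big)^2+\sum_lK^*_{lj}\,\mathbb EX_l^2 .$$
Iterating this relation and using Step 3,
$$r_1\ge\sum_jr_j\,\mathbb E\big(\mathbf 1_{j=1}+w_j(0,\kappa)\big)^2=r_1+\sum_jr_j\,\mathbb E\,w_j(0,\kappa)^2 .$$
So $w_j(0,\kappa)=0$ almost surely whenever $r_j>0$. Components with $r_j=0$ never fire and can be deleted.

**Step 5: conclusion.** We now have $\mathbb EX_l=\mathbf 1_{l=1}$, and therefore
$$w_j(t,\kappa)=\int_0^t(h_j-h^*_{1j})(u,\kappa)\,du .$$
With Step 1, this gives $W=\Lambda-\Lambda^*$. The stopped martingale
$$N^1(t_s)-\Lambda^*(t_s)=(\bar N(s)-s)+W(t_s)$$
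has second moment $\mathbb EN^1(t_s)=s$. In particular $W(t_s)\in L^2$, and by (10) the two terms on the right are orthogonal. Hence $s=s+\mathbb EW(t_s)^2$ for every $s$. By continuity, $\Lambda=\Lambda^*$. ∎

## Appendix F. Proof of Theorem 4.2

A Bernstein function is a nonnegative function with completely monotone derivative. This class is closed under composition, mixtures and pointwise limits. If $f$ is Bernstein, $f(0+)=0$ and $f(\infty)=\infty$, then $e^{-f}$ is the Laplace transform of a probability on $(0,\infty)$ (Schilling et al., 2012).

**Step 1: an auxiliary function.** Put $\beta=1/b^*\in(0,1)$. We iterate a Poisson shot noise transform, of the type studied by Iksanov and Jurek (2002):
$$H_0(x)=x,\qquad H_{n+1}(x)=(1-\beta)\int_0^1\big(1-e^{-H_n(tx)}\big)\,t^{-1-\beta}\,dt .$$
By induction, the $H_n$ are Bernstein functions, they decrease with $n$, and $x-x^2/2\le H_n(x)\le x$. Their limit $H$ is Bernstein, with $H(0)=0$ and $H'(0)=1$. Differentiating the fixed point equation gives
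$$xH'=f(H),\qquad f(y)=\beta y+(1-\beta)(1-e^{-y}). \tag{11}$$

The function $\chi(y)=y\exp\int_0^y(1/f(v)-1/v)\,dv$ is real-analytic, with $\chi'=\chi/f>0$. It maps $\mathbb R$ onto an interval $I=(-x_*,\infty)$ with $x_*>0$. By (11), $\chi(H(x))/x$ is constant, hence equal to $1$. So $H=\chi^{-1}$ extends to an analytic increasing bijection from $I$ onto $\mathbb R$, which still satisfies (11).

The abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Theorem II.5b). Therefore $H'$ is completely monotone on all of $I$. So is $H(x)/x=\int_0^1H'(tx)\,dt$. Differentiating (11) also gives
$$H'+H''/H'=\beta H(x)/x. \tag{12}$$

**Step 2: the mark laws.** Choose $k>0$ with $H(-kd/b^*)=-aw_0$. For $u\ge0$, put $x=k(u-d/b^*)$ and
$$g(u)=w_0+H(x)/a,\qquad L_0=e^{-cg},\qquad L_1=e^{-ag}/g' .$$
Then $g$ is a Bernstein function and a bijection of $[0,\infty)$. By the definitions of $w_0$ and $b^*$, equation (11) becomes
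$$g'(u)\,(d-b^*u)=1-g(u)+(d-1)e^{-ag(u)}. \tag{13}$$
In particular $g'(0)=1$, so $L_1(0)=1$. By (12),
$$-(\log L_1)'(u)=k\beta H(x)/x .$$
This function is completely monotone, is not integrable at infinity, and equals $aw_0/d$ at $u=0$.

Thus $L_0$ and $L_1$ are the Laplace transforms of strictly positive variables $J_0$ and $J_1$, with means $c$ and $aw_0/d$. Realize them as functions of a uniform mark. For all $i\ge1$, set
$$\lambda^{i*}(t)=X(t):=\sum_{T_k<t}J_{\min(j_k,1)}(\kappa_k)\,e^{-b^*(t-T_k)} .$$
This marked EHP has the stated parameters.

**Step 3: equality of the laws.** Fix $i\ge1$, $T>0$ and step functions $z_0,z_1:[0,T]\to(0,1]$. Put
$$\Pi(t)=\prod_{T_k^0\le t}z_0(T_k^0)\prod_{T^i_k\le t}z_1(T_k^i).$$
Let $w$ solve $-w'=1-w-z_1e^{-aw}$ with $w(T)=0$. It takes values in $[0,1]$. Under the model (3), the process
$$\Pi(t)\exp\Big(-w(t)\lambda^i(t+)-m_0\int_t^T(1-z_0e^{-cw})\,ds\Big)$$
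has zero drift and is bounded, so it is a martingale. Under that model, therefore,
$$\mathbb E\,\Pi(T)=\exp\Big(-m_0\int_0^T(1-z_0e^{-cw})\,ds\Big). \tag{14}$$

Now put $u=g^{-1}(w)$. By (13) and the identity $g'L_1=e^{-ag}$,
$$-u'=-b^*u+(d-1)\big(1-L_1(u)\big)+1-z_1L_1(u).$$
This is the zero-drift condition, under the true model, for the bounded process
$$\Pi(t)\exp\Big(-u(t)X(t+)-m_0\int_t^T\big(1-z_0L_0(u)\big)\,ds\Big).$$
Since $L_0(u)=e^{-cw}$, formula (14) also holds under the true model. The generating functionals of $(N^0,N^i)$ agree, and hence so do the laws.

The candidate's residuals on components $0$ and $i$ are functions of these event times. They are Poisson under (3) by the direct time-change theorem, so they are Poisson under the true model. ∎
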